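# How Many Moment Constraints Does a Logistic Coefficient Need Under Selection Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known population averages restrict selection bias and can tighten bounds on a regression coefficient. We determine how many averages a logistic regression with $d$ coefficients needs when the observed binary covariates and outcome are independent and uniform. The averages may be of arbitrary functions, but they are chosen in advance, and we measure the width of the sharp bounds in the worst case over populations. For any fixed sampling fraction and any sufficiently small fixed width, the number needed is $\exp(\Theta(\sqrt d))$. If at least half of the population is sampled, then $\exp(o(\sqrt d))$ averages are asymptotically no better than a single one. If the $\chi^2$ divergence of the shift is also assumed to be at most $e^B-1$, with $B$ between a large constant and $d$, the number becomes $\exp(\Theta(\sqrt B\log(ed/B)))$.

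## 1 Introduction

Administrative datasets describe the people who happened to enter them. Cortes-Gomez, Dulce, Patino and Wilder [1] propose to draw conclusions about the whole population by combining such data with known population averages. Their bounds optimize the estimand over all reweightings that reproduce the averages. The averages take the place of an untestable assumption on the size of the distribution shift.

Consider an analyst who wants an adjusted odds ratio for hospitalization. She has records for part of the population, and an agency publishes statistics about all of it. If her model were linear, the pairwise moments of the variables would identify every coefficient. For a logistic model, which is one of the motivating examples in [1], one might hope that a somewhat longer list would nearly do so.

We show that this can fail for every list of polynomial length, even with unlimited records and unlimited computation. Our results concern a uniform observed distribution on binary variables and the worst-case width of the sharp bounds. Our contributions are the following.

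- We prove that $\exp(o(\sqrt d))$ constraints fixed in advance leave a limiting width of at least an explicit number $w(a)\ge 2\log(1/a)$, where $a$ is the sampling fraction.
- We show that $w(a)$ is exact for $a\ge1/2$, where one constraint already attains it. As $a\to0$, it is within a factor $1+O(a)$ of the width with no constraints.
- We show that $\exp(O(\sqrt d))$ constraints achieve any fixed width. We also find the order of the exponent under an additional $\chi^2$ budget. Polynomially many constraints achieve every fixed width if and only if that budget stays bounded.
- We show that the difficulty comes from fixing the constraints in advance. When they are chosen sequentially, $O(d^2\log d)$ suffice for any fixed width.

**Additional related work.** Aronow and Lee [2] bound means under bounded selection probabilities. Tudball et al. [3] add population constraints and confidence intervals. These papers, like [1], take the constraints as given.

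The closest lower bound we know is due to Dagan and Feldman [4]. They show that non-adaptive statistical queries, answered with a tolerance, cannot efficiently learn large-margin classifiers or minimize certain convex losses. As a function of the dimension, their bounds grow no faster than $\exp(O(d^{1/6}))$. We use their device of mixing product distributions with matching moments and then flipping coordinates at random; see also [5]. Our moment matching is different and gives the optimal exponent $\sqrt d$ for the logistic loss. Our bound also allows exact expectations of unbounded functions, and it determines the limiting width when $a\ge 1/2$.

Polynomial summaries for logistic regression appear in [6, 7]. Our upper bound compresses such a summary by random projection, as in work on approximate rank [8]. Lower bounds for coresets and data structures [9, 10] concern a different kind of summary, one computed from a given dataset.

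## 2 Problem formulation

Let $Y\in\{\pm1\}$ be an outcome. The regressors $X=(A,X_2,\dots,X_{d-1},1)$ consist of an exposure, $d-2$ controls and an intercept. Under the observed distribution $\mathbb Q$, the variables $Y,A,X_2,\dots,X_{d-1}$ are independent uniform signs. The vector $Z=YX$ determines $(X,Y)$ and is uniform on $\{\pm1\}^d$.

As in [1], the population is $\mathbb P=\theta\mathbb Q$ for an unknown density ratio $\theta$. A known fraction $a\in(0,1)$ of it is selected, so $\theta\ge a$. Every such $\theta$ arises from the selection probabilities $a/\theta$. For $1\le B\le d$, put

$$
\Theta_B=\{\theta:\ \theta\ge a,\ \ \mathbb E_{\mathbb Q}\theta=1,\ \ \mathbb E_{\mathbb Q}\theta^2\le e^B\}.
$$

The last condition says that $\chi^2(\mathbb P\|\mathbb Q)\le e^B-1$. It always holds when $B=d$, so that case is the unrestricted model of [1].

The estimand is the exposure coefficient $\beta_1(\theta)$, where

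$$
\beta(\theta)=\arg\min_{\beta\in\mathbb R^d}L_\theta(\beta),\qquad
L_\theta(\beta)=\mathbb E_{\mathbb Q}[\theta\,\varphi(\beta\cdot Z)],\qquad
\varphi(z)=\log(1+e^{-z}).
$$

The minimizer exists and is unique by Lemma 1 in the Appendix. The logistic model need not be correctly specified.

The analyst knows $\mathbb Q$ and the exact population means of real functions $g=(g_1,\dots,g_m)$. The worst-case width of her sharp bounds, and its best possible value, are

$$
W(g)=\sup\{\beta_1(\theta)-\beta_1(\theta'):\ \theta,\theta'\in\Theta_B,\ \mathbb E_{\mathbb Q}[\theta g]=\mathbb E_{\mathbb Q}[\theta' g]\},
\qquad W_m=\inf_{g_1,\dots,g_m}W(g).
$$

Two such populations generate identically distributed data. A confidence interval with coverage $1-\alpha$ therefore contains both coefficients with probability at least $1-2\alpha$, at every sample size.

We next define the width at which $W_m$ stalls. Let

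$$
\kappa=\frac{2(1-a)}a,\qquad \psi(s)=s\log\frac{1-s}{s},\qquad \psi(0)=0,\qquad \psi^*=\max_{[0,1)}\psi\approx0.278 .
$$

For $0<p<1$, let $I_p$ be the set of $b\in\mathbb R$ for which some $s_+,s_-\in[0,1)$ satisfy

$$
\tanh\frac b2=\kappa\,[ps_+-(1-p)s_-],\qquad
b\tanh\frac b2\le\kappa\,[p\psi(s_+)+(1-p)\psi(s_-)].
\tag{1}
$$

Set $w(a)=\sup_p(\sup I_p-\inf I_p)$. This number depends only on $a$. It is finite because (1) implies $b\tanh(b/2)\le\kappa\psi^*$.

**Proposition 1.** *For every $a$, we have $w(a)\ge2\log(1/a)$. For all $d$ and $B$:*

1. *If $a\ge1/2$, the single constraint $g_1=AY$ gives $W(g)\le w(a)$.*
2. *With no constraints, $W_0\le4\psi^*/a$. As $a\to0$, this is at most $(1+O(a))\,w(a)$.*

## 3 Methods

All statements below are in the model of Section 2. The number of constraints is governed by

$$
\Lambda=\sqrt B\,\log(ed/B),
$$

which equals $\sqrt d$ in the unrestricted model. Considering $B\le\sqrt d$ and $B>\sqrt d$ separately gives

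$$
\Lambda\ge\min\{\tfrac12\sqrt B\log d,\ d^{1/4}\}.
\tag{2}
$$

Thus $\log d=O(\Lambda)$, and $\Lambda/\log d\to\infty$ as $B\to\infty$, uniformly in $d\ge B$.

### 3.1 Few constraints

**Proposition 2.** *For every $a\in(0,1)$ and $\varepsilon>0$, there are $c,B_0,C_0>0$ with the following property. Let $B_0\le B\le d$ and $m\le e^{c\Lambda}$. For any functions $g_1,\dots,g_m$, there are $\theta,\theta'\in\Theta_B$ that give every $g_j$ the same mean and satisfy*

$$
\beta_1(\theta)>0>\beta_1(\theta'),\qquad \beta_1(\theta)-\beta_1(\theta')\ge w(a)-\varepsilon .
$$

*Both populations have $\mathrm{KL}(\mathbb P\|\mathbb Q)\le C_0$.*

The last sentence shows that the lower bound survives a large constant KL budget.

In the construction, the unselected individuals have a risk score spread over all the other regressors, with signs unknown to whoever chose the constraints. The joint law of this score and $AY$ determines the coefficient. We choose two laws that produce the endpoints of $I_p$.

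We then add rare individuals with extreme scores. They barely affect the logistic loss, but they make the two laws agree on all moments up to an order proportional to $\sqrt B$. Each remaining constraint detects only an $e^{-\Omega(\Lambda)}$ part of the difference, and a small correction removes that part exactly.

### 3.2 Many constraints

**Proposition 3.** *For every $a\in(0,1)$ and $\varepsilon>0$, there is $C$ such that, for all $1\le B\le d$, some list of at most $e^{C\Lambda}$ constraints has $W(g)\le\varepsilon$.*

The proof approximates the loss by a polynomial of degree $O(\sqrt B)$ and compresses its moments. Listing all those moments would lose a factor $\log d$ in the exponent when $B=d$.

Now fix $a\ge1/2$ and let $B\to\infty$ with $B\le d$. Propositions 1–3 give

$$
W_m\longrightarrow
\begin{cases}
w(a)&\text{if } m\ge1\text{ and }\log m=o(\Lambda),\\
0&\text{if }\log m/\Lambda\to\infty.
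\end{cases}
$$

For $a<1/2$ the second line still holds, and in the first regime we obtain $\liminf W_m\ge w(a)$. For every $a$, inequality (2) shows that polynomially many constraints achieve every fixed width exactly when $B$ stays bounded.

### 3.3 Sequential and noisy constraints

A statistical query with tolerance $\xi$ returns the population mean of a function $g$ with $|g|\le1$, up to an arbitrary error of at most $\xi$.

**Proposition 4.**

1. *Fix $a$ and $\varepsilon$. If each constraint may depend on the exact values of the earlier ones, then $O(d^2\log d)$ constraints give width at most $\varepsilon$ for every $\theta\in\Theta_d$.*
2. *Let $a=1/2$. There are $c,\delta>0$ such that the following holds for large $d$. No randomized algorithm making at most $e^{c\sqrt d}$ non-adaptive statistical queries of tolerance $e^{-c\sqrt d}$ minimizes $L_\theta$ to within $\delta$, with probability at least $2/3$, for every $\theta\in\Theta_d$.*

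Part 1 is the standard implementation of gradient descent through expectations [11], included for comparison. Part 2 is our lower bound in the query model of [4]. In their unit-ball normalization, it concerns a ratio of Lipschitz constant to accuracy of order $\sqrt d$.

These results concern the population program of [1] and its worst case. They do not exclude narrow bounds for particular values of the moments, or for a restricted parametric family of weights. We have not optimized the constants, and the exact limiting width for fixed $a<1/2$ remains open.

## References

[1] S. Cortes-Gomez, M. Dulce, C. Patino and B. Wilder. Statistical inference under constrained selection bias. arXiv:2306.03302, 2023.

[2] P. M. Aronow and D. K. K. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 2013.

[3] M. Tudball, R. Hughes, K. Tilling, J. Bowden and Q. Zhao. Sample-constrained partial identification with application to selection bias. *Biometrika*, 2023.

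[4] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[5] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[6] J. Huggins, R. Adams and T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.

[7] K. Zheng, W. Mou and L. Wang. Collect at once, use effectively: making non-interactive locally private learning possible. *ICML*, 2017.

[8] T. Lee and A. Shraibman. An approximation algorithm for approximation rank. *CCC*, 2009.

[9] A. Munteanu, C. Schwiegelshohn, C. Sohler and D. Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.

[10] G. Dexter, P. Drineas and R. Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.

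[11] V. Feldman, C. Guzmán and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[12] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.

## A Proofs

Write $\sigma(z)=1/(1+e^{-z})$. Then $\varphi'(z)=-\sigma(-z)$, so $\varphi$ is 1-Lipschitz. Also $z\sigma(-z)=\psi(\sigma(-z))$. Norms $\|\cdot\|_q$ of functions are taken under $\mathbb Q$, and $Z_J=\prod_{j\in J}Z_j$.

### A.1 Two lemmas

Let $R=3/a$, $\mathbb B=\{\beta:\|\beta\|\le R\}$ and $\mu=a\varphi''(4R)/2$.

**Lemma 1.** *For $\theta\in\Theta_d$, the set $\{L_\theta\le\log2\}$ lies in the ball of radius $2.5/a$, and $\nabla^2L_\theta\succeq\mu I$ on $\mathbb B$. Hence the minimizer exists and is unique, and*

$$
\mu\|\beta(\theta)-\beta(\theta')\|^2\le2\sup_{\mathbb B}|L_\theta-L_{\theta'}|.
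\tag{3}
$$

*Proof.* For a unit vector $v$, we have $\mathbb E_{\mathbb Q}(v\cdot Z)^2=1$ and $\mathbb E_{\mathbb Q}(v\cdot Z)^4\le3$. Hölder's inequality gives $\mathbb E_{\mathbb Q}|v\cdot Z|\ge1/\sqrt3$. Since $\varphi(z)+\varphi(-z)\ge|z|$, we get $L_\theta(\beta)\ge a\|\beta\|/(2\sqrt3)$. This proves the first claim. The sublevel set contains $0$, so it contains a minimizer.

For $\beta\in\mathbb B$, Chebyshev's inequality gives $\mathbb Q(|\beta\cdot Z|>4R)\le1/16$. By Cauchy–Schwarz, this event contributes at most $\sqrt3/4<1/2$ to $\mathbb E_{\mathbb Q}(v\cdot Z)^2$. On its complement, $\varphi''(\beta\cdot Z)\ge\varphi''(4R)$. This proves the Hessian bound. Adding the strong convexity inequalities at the two minimizers gives (3). ∎

**Lemma 2.** *For $0<p<1$, the set $I_p$ has a largest element $\bar b>0$. It satisfies both relations in (1) with equality for some $s_\pm\in(0,1)$. Put $x_\pm=s_\pm/(1-s_\pm)$ and $\Gamma=\kappa[px_++(1-p)x_-]$. There is $\lambda\in\mathbb R$ such that:*

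- *(a) $x_\pm+\log x_\pm=\pm\lambda-1$, and $\psi(s)\pm\lambda s\le x_\pm$ for all $s\in[0,1)$;*
- *(b) $(\lambda+b)\tanh(b/2)>\Gamma$ for every $b>\bar b$;*
- *(c) $\Gamma<\kappa$.*

*Proof.* Define

$$
t(s)=\kappa[ps_+-(1-p)s_-],\qquad \chi(t)=2t\operatorname{artanh}t,\qquad
G(s)=\kappa[p\psi(s_+)+(1-p)\psi(s_-)]-\chi(t(s)).
$$

Maximizing $b$ in (1) amounts to maximizing $t(s)$ subject to $G(s)\ge0$. The function $\psi$ is concave and $\chi$ is convex, so $G$ is concave. It tends to $-\infty$ as $s_\pm\to1$ or $|t|\to1$, so the feasible set is compact. At $s=((1-p)/4,\,p/4)$ we have $t=0$ and $G>0$. The maximum $\bar t$ is therefore attained and positive.

At a maximizer, $s_+>0$ because $\bar t>0$. If $s_-=0$, raise $s_-$ by a small $\eta$ and $s_+$ by $2\eta(1-p)/p$. This increases $t$, and it increases $G$ because $\psi'(0+)=\infty$. Hence $s_->0$. Also $G=0$, since otherwise we could raise $s_+$.

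As $G$ is concave and positive elsewhere, $\nabla G\ne0$ at the maximizer. Thus $\nabla G=-\alpha\nabla t$ for some $\alpha>0$. With $\lambda=\alpha-\chi'(\bar t)$, this says $\psi'(s_\pm)=\mp\lambda$.

For $x=s/(1-s)$, we have $\psi'(s)=-1-x-\log x$ and $\psi(s)-s\psi'(s)=x$. Together with concavity, these give (a). They also give $\Gamma=\chi(\bar t)+\lambda\bar t$. The convex function $\chi(t)+\lambda t$ has derivative $\alpha>0$ at $\bar t$, which proves (b).

For (c), if $|\lambda|\le2$, then (a) gives $x_\pm\le1$, with at least one inequality strict. Suppose $\lambda>2$; the case $\lambda<-2$ is symmetric. Then $1<x_+\le\lambda-1$ and $x_-\le e^{-\lambda-1}$. From $\psi(s)=-x\log x/(1+x)$ we obtain

$$
-\psi(s_+)\ge\frac{x_+-1}{\lambda},\qquad \psi(s_-)\le(\lambda+1)e^{-\lambda-1}.
$$

By (1), $p\psi(s_+)+(1-p)\psi(s_-)\ge0$. Therefore

$$
p(x_+-1)\le(1-p)\lambda(\lambda+1)e^{-\lambda-1}\le6e^{-3}(1-p)<(1-p)(1-x_-),
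$$

which is (c). ∎

Since $I_{1-p}=-I_p$, the corresponding statements about $\min I_p<0$ follow by symmetry.

### A.2 Proof of Proposition 1

*Step 1: estimates of $w(a)$.* Take $p=1/2$, so that $I_p$ is symmetric. The values $b=\log(1/a)$, $s_+=a/(1+a)$ and $s_-=0$ satisfy (1). Hence $w(a)\ge2\log(1/a)$.

For small $a$, let $s^*$ maximize $\psi$, and take $b=\kappa\psi^*-1$ and $s_\pm=s^*\pm\tanh(b/2)/\kappa$. The first relation in (1) holds. The right side of the second is $\kappa\psi^*-O(1/\kappa)\ge b$, so it holds too. Thus $w(a)\ge2\kappa\psi^*-2=4\psi^*/a-O(1)$.

*Step 2: a score identity.* Write $\mathbb P=a\mathbb Q+(1-a)\mathbb M$, where $\mathbb M$ is a probability distribution. Put $b=\beta_1(\theta)$, $z=\beta(\theta)\cdot Z$ and $V=Z_1z-b$. Under $\mathbb Q$, the variable $V$ is symmetric.

The score equations give $\mathbb E_{\mathbb P}[(z+\lambda Z_1)\sigma(-z)]=0$ for every $\lambda$. Using $\sigma(-z)=\frac12-\frac12\tanh(z/2)$ in the $\mathbb Q$ part, we get

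$$
\mathbb E_{\mathbb Q}\Big[(\lambda+b+V)\tanh\frac{b+V}2\Big]
=\kappa\,\mathbb E_{\mathbb M}\big[\psi(\sigma(-z))+\lambda Z_1\sigma(-z)\big].
\tag{4}
$$

*Step 3: no constraints.* Take $\lambda=0$. The right side of (4) is at most $\kappa\psi^*$. Since $u\tanh(u/2)\ge|u|-2\psi^*$, the left side is at least $|b|-2\psi^*$. So $|b|\le2\psi^*/a$. With Step 1, this proves part 2.

*Step 4: one constraint.* The mean of $AY=Z_1$ determines $p=\mathbb M(Z_1=1)$. Suppose $0<p<1$, and take $\lambda$ from Lemma 2. By (a), the right side of (4) is at most $\Gamma$.

Let $t=\tanh(b/2)$ and $y=\tanh(r/2)$. By the addition formula, the average of the left integrand over $V=\pm r$ is

$$
\frac{(1-y^2)(\lambda+b)t+(1-t^2)\,ry}{1-t^2y^2}.
$$

We have $ry\ge2y^2$ and $(1-y^2)+y^2(1-t^2)=1-t^2y^2$. So this expression is at least a convex combination of $(\lambda+b)t$ and $2$. It follows that

$$
\min\{(\lambda+b)t,\,2\}\le\Gamma .
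$$

For $a\ge1/2$, (c) gives $\Gamma<\kappa\le2$. Hence $(\lambda+b)t\le\Gamma$, and (b) gives $b\le\max I_p$. Reversing the sign of $Z_1$ gives $b\ge\min I_p$. Two populations with the same $p$ therefore have coefficients within $w(a)$ of each other.

If $p\in\{0,1\}$, mix both populations with a small amount of $\mathbb Q$ and pass to the limit using (3). ∎

### A.3 Proof of Proposition 2

All parameters chosen in Steps 1–3, and $H$ in Step 4, depend only on $a$ and $\varepsilon$.

*Step 1: a problem in the plane.* For a law $F$ of $(U,S)\in\{\pm1\}\times\mathbb R$, define

$$
\ell_F(b,\gamma)=\frac a2[\varphi(b)+\varphi(-b)]+(1-a)\,\mathbb E_F\,\varphi(bU+\gamma S).
$$

Choose $p$ so that $b_1=\max I_p$ and $b_2=\min I_p$ satisfy $b_1-b_2\ge w(a)-\varepsilon/2$. Take $s_\pm,x_\pm$ from Lemma 2. Under $F_1$, let $U=1$ with probability $p$, and let $S=-\log x_\pm\mp b_1$ when $U=\pm1$.

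Then $\sigma(-b_1U-S)=s_\pm$ on $\{U=\pm1\}$. The two equalities in (1) therefore give $\nabla\ell_{F_1}(b_1,1)=0$. By Lemma 2(a), the two values of $S$ sum to $2+x_++x_-$, so they are not both zero. Hence $\ell_{F_1}$ is strictly convex, and $(b_1,1)$ is its unique minimizer.

By symmetry there is a two-point law $F_2$, also with $F_2(U=1)=p$, whose loss has unique minimizer $(b_2,1)$.

Let $\mathcal D_i$ be the closed disc about $(b_i,1)$ of radius

$$
r=\min\{\varepsilon/8,\ 1/2,\ b_1/3,\ -b_2/3\}.
$$

On its boundary, $\ell_{F_i}$ exceeds its value at the center by a positive amount. So there is $\delta>0$ with the following property:

> (∗) Every convex function on $\mathbb R^2$ that is within $3\delta$ of $\ell_{F_i}$ on $\mathcal D_i$ has all its minimizers in $\mathcal D_i$.

*Step 2: matching the means.* Let $D$ exceed $|S|$ on both supports. For small $\eta>0$, define $F_i'$ as $(1-2\eta)F_i$ plus, for each $u=\pm1$, an atom of mass $\eta$ at

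$$
U=u,\qquad S=\frac{D-(1-2\eta)\,\mathbb E_{F_i}[S\mathbf 1_{U=u}]}{\eta}>0 .
$$

The laws $F_1'$ and $F_2'$ have the same distribution of $U$, and both have $\mathbb E[S\mathbf 1_{U=u}]=D$.

On $\mathcal D_i$ we have $\gamma>0$, so each new atom contributes at most $\eta\varphi(-|b|)$ to the loss. Fix $\eta$ small enough that $|\ell_{F_i'}-\ell_{F_i}|\le\delta$ on $\mathcal D_i$.

*Step 3: matching low frequencies.* Let $\nu_u$ be the signed measure on $\mathbb R$ given by $F_1'-F_2'$ on $\{U=u\}$. It has finite support, total mass zero and first moment zero.

Fix a real Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$. Put $k_\omega(x)=\omega k(\omega x)$ and $\rho_u=\nu_u*k_\omega$. The two vanishing moments give

$$
\rho_u(x)=\int\big[k_\omega(x-y)-k_\omega(x)+yk_\omega'(x)\big]\,d\nu_u(y).
$$

Since $k_\omega''(x)=\omega^3k''(\omega x)$, Taylor's formula yields

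$$
\int(1+|x|)\,|\rho_u(x)|\,dx=O(\omega)\qquad(\omega\to0).
\tag{5}
$$

Regard $\rho$ as a signed measure on $\{\pm1\}\times\mathbb R$. Its positive and negative parts $\rho^+,\rho^-$ have equal mass. Let $F_1''$ and $F_2''$ be the normalizations of $F_1'+\rho^-$ and $F_2'+\rho^+$. These laws have finite moments of all orders.

On $\{U=u\}$ their difference is a multiple of $\nu_u-\nu_u*k_\omega$. Therefore

$$
\mathbb E_{F_1''}[\mathbf 1_{U=u}e^{\mathrm i\zeta S}]=\mathbb E_{F_2''}[\mathbf 1_{U=u}e^{\mathrm i\zeta S}]
\qquad(u=\pm1,\ |\zeta|\le\omega).
\tag{6}
$$

The function $\varphi$ grows at most linearly. By (5), we can fix $\omega$ so that $|\ell_{F_i''}-\ell_{F_i'}|\le\delta$ on $\mathcal D_i$.

*Step 4: embedding in the cube.* Put $n=d-1$ and $T=\sqrt B/4$, and let $v=(v_2,\dots,v_d)$ be a sign vector. For a constant $H>0$, define $\mathbb M_{i,v}$ as follows. Draw $(U,S)\sim F_i''$ and set

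$$
Z_1=U,\qquad \tau=T\sin(HS/T).
$$

Then draw $Z_2,\dots,Z_d$ independently with means $v_j\tau/\sqrt n$. This is possible because $T\le\sqrt n$. Let

$$
\theta_{i,v}=a+(1-a)\,d\mathbb M_{i,v}/d\mathbb Q .
$$

The resulting population is invariant under permutations of $v_2Z_2,\dots,v_dZ_d$. By uniqueness, its coefficient vector has the form $(b,\ \gamma v/(H\sqrt n))$.

The sum $n^{-1/2}\sum_{j\ge2}v_jZ_j$ has mean $0$ and variance $1$ under $\mathbb Q$. Under $\mathbb M_{i,v}$, given $(U,S)$, it has mean $\tau$ and variance at most $1$. Also $|\tau/H-S|\le H^2|S|^3/(6T^2)$. Since $\varphi$ is 1-Lipschitz,

$$
\Big|L_{\theta_{i,v}}\Big(b,\frac{\gamma v}{H\sqrt n}\Big)-\ell_{F_i''}(b,\gamma)\Big|
\le|\gamma|\Big(\frac1H+\frac{H^2\,\mathbb E_{F_i''}|S|^3}{6T^2}\Big).
$$

Choose $H$, and then $B_0$, so that this is at most $\delta$ on $\mathcal D_i$ whenever $B\ge B_0$. By (∗),

$$
|\beta_1(\theta_{i,v})-b_i|\le r\qquad\text{for every }v.
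\tag{7}
$$

*Step 5: a fixed constraint detects very little.* Let $f_v=\theta_{1,v}-\theta_{2,v}$. For $J\subseteq\{2,\dots,d\}$ and $l\in\{0,1\}$,

$$
\mathbb E_{\mathbb Q}[f_vZ_1^lZ_J]=v_J\,c_{l,|J|},\qquad
c_{l,j}=(1-a)\,(\mathbb E_{F_1''}-\mathbb E_{F_2''})\big[U^l(\tau/\sqrt n)^j\big].
$$

The function $\tau^j$ is a trigonometric polynomial in $S$ with frequencies at most $jH/T$ in absolute value. By (6), $c_{l,j}=0$ when $j\le\omega T/H$. For larger $j$, the inequality $T^2/n\le B/(ed)$ gives

$$
|c_{l,j}|\le2(T/\sqrt n)^j\le2e^{-c\Lambda},\qquad c=\frac{\omega}{8H}.
$$

Let $v$ be uniformly random, and write $\hat g(J)=\mathbb E_{\mathbb Q}[gZ_J]$. Orthogonality of the products $v_J$ and Parseval's identity show that every fixed $g$ satisfies

$$
\mathbb E_v\big(\mathbb E_{\mathbb Q}[f_vg]\big)^2
=\sum_J\big(c_{0,|J|}\,\hat g(J)+c_{1,|J|}\,\hat g(J\cup\{1\})\big)^2
\le8e^{-2c\Lambda}\|g\|_2^2 .
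\tag{8}
$$

*Step 6: matching the constraints exactly.* Let $\mathcal G=\operatorname{span}\{1,g_1,\dots,g_m\}$, with $m\le e^{c\Lambda}$. Sum (8) over an orthonormal basis of $\mathcal G$. For some $v$, the orthogonal projection $h$ of $f_v$ onto $\mathcal G$ then satisfies

$$
\|h\|_2\le4e^{-c\Lambda/2}.
$$

By (2), increasing $B_0$ makes $d\|h\|_2$ as small as we wish, uniformly in $d\ge B\ge B_0$.

Since $1\in\mathcal G$ and $f_v$ has mean zero, the parts $h^+$ and $h^-$ have a common mean $\eta'\le\|h\|_2$. Define

$$
\theta=a+(1-a)\frac{\theta_{1,v}-a+h^-}{1-a+\eta'},\qquad
\theta'=a+(1-a)\frac{\theta_{2,v}-a+h^+}{1-a+\eta'} .
$$

Both are at least $a$ and have mean one. Their difference is a multiple of $f_v-h$, which is orthogonal to $\mathcal G$. So they give every constraint exactly the same value.

Each differs from the corresponding $\theta_{i,v}$ by at most $2\eta'$ in $L^1(\mathbb Q)$. Its loss on $\mathbb B$ therefore changes by at most $2\eta'(\log2+R\sqrt d)$. By (3), its coefficient changes by at most $r$ once $B_0$ is large. With (7), the two coefficients have opposite signs and differ by at least $b_1-b_2-4r\ge w(a)-\varepsilon$.

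*Step 7: the divergences.* Given $(U,S)$, the density of $Z$ with respect to $\mathbb Q$ has second moment

$$
2(1+\tau^2/n)^n\le2e^{\tau^2}\le2e^{B/16}.
$$

By convexity, $\|\theta_{i,v}\|_2\le\sqrt2e^{B/32}$. The correction raises the density by at most $|h|$ pointwise. Hence $\theta,\theta'\in\Theta_B$ for large $B_0$.

The KL divergence is at most the logarithm of this second moment, and $|\tau|\le H|S|$. By convexity,

$$
\mathrm{KL}(\mathbb M_{i,v}\|\mathbb Q)\le\log2+H^2\,\mathbb E_{F_i''}S^2.
$$

Each corrected population is a mixture of $\mathbb Q$, $\mathbb M_{i,v}$, and a third distribution with weight at most $\eta'$. Any distribution on the cube has divergence at most $d$ from $\mathbb Q$, and $\eta'd\le1$ for large $B_0$. This gives the constant $C_0$. ∎

### A.4 Proof of Proposition 3

Let $\delta=\min\{1/2,\ \mu\varepsilon^2/16\}$. Implied constants depend only on $a$ and $\varepsilon$.

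*Step 1: a polynomial approximation.* Integrating the classical identity $\int_0^\infty\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega=\frac12\tanh\frac z2$ gives

$$
\varphi(z)=\log2-\frac z2+\int_0^\infty\frac{1-\cos\omega z}{\omega\sinh\pi\omega}\,d\omega .
$$

Let $\varphi_\Omega$ be the same expression with the integral stopped at $\Omega\ge1$. Fix $\Omega$ so that $|\varphi-\varphi_\Omega|\le\delta$ everywhere. We have $|\varphi_\Omega^{(j)}(z)|\le\Omega^j$ for all $z$ when $j\ge2$, and at $z=0$ when $j=0,1$.

For $K\ge2$, the Taylor polynomial $P$ of degree $K-1$ therefore satisfies $|\varphi_\Omega(z)-P(z)|\le\Omega^K|z|^K/K!$.

Let $\theta\in\Theta_B$, $\beta\in\mathbb B$ and $q=B+K$. Cauchy–Schwarz and Khintchine's inequality $\|\beta\cdot Z\|_{2q}\le\sqrt{2q}\,\|\beta\|$ give

$$
\big(\mathbb E_{\mathbb P}|\beta\cdot Z|^K\big)^{1/K}
\le\big(\mathbb E_{\mathbb P}|\beta\cdot Z|^q\big)^{1/q}
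\le e^{B/(2q)}\sqrt{2q}\,R\le3R\sqrt{B+K}.
$$

Thus, with $K=\lceil C_1\sqrt B\rceil$ for a large constant $C_1$,

$$
\big|L_\theta(\beta)-\mathbb E_{\mathbb P}P(\beta\cdot Z)\big|
\le\delta+\Big(\frac{3e\Omega R\sqrt{B+K}}K\Big)^K\le2\delta .
\tag{9}
$$

*Step 2: a factorization with small norms.* Put $t=\sqrt B/d$ and $r=\sqrt{B/d}$. Every function on the cube can be written as $f(z)=\sum_J\alpha_f(J)\,y_z(J)$, where

$$
\alpha_f(J)=t^{-|J|/2}\hat f(J),\qquad y_z(J)=t^{|J|/2}z_J .
$$

We have $\|y_z\|^2=(1+t)^d\le e^{\sqrt B}$. For complex $\zeta$ with $|\zeta|=r$, the function

$$
f(z)=e^{\zeta\beta\cdot z}=\prod_j(\cosh\zeta\beta_j+z_j\sinh\zeta\beta_j)
$$

satisfies

$$
\|\alpha_f\|^2=\prod_j\Big(|\cosh\zeta\beta_j|^2+\frac{|\sinh\zeta\beta_j|^2}t\Big)
\le\prod_j\cosh^2(r\beta_j)\Big(1+\frac{r^2\beta_j^2}t\Big)\le e^{2R^2\sqrt B}.
$$

By Cauchy's integral formula in $\zeta$, the vector representing $(\beta\cdot z)^j/j!$ has norm at most $r^{-j}e^{R^2\sqrt B}$. Hence $P(\beta\cdot z)=\langle\alpha_\beta,y_z\rangle$ for real vectors with

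$$
\|\alpha_\beta\|\,\|y_z\|\le N:=K(\Omega/r)^Ke^{(R^2+1)\sqrt B}=e^{O(\Lambda)}.
$$

*Step 3: compression.* Take a $\delta/\sqrt d$-net of $\mathbb B$ with at most $(3R\sqrt d/\delta)^d$ points. We use the Johnson–Lindenstrauss lemma [12] in its inner product form. For any $M$ unit vectors and $0<\xi<1$, some linear map into $O(\xi^{-2}\log(2M))$ dimensions preserves all their inner products to within $\xi$.

Apply this with $\xi=\delta/N$ to the normalizations of the nonzero $\alpha_\beta$, for $\beta$ in the net, and of all $2^d$ vectors $y_z$. We obtain a map $\Pi$ into $\mathbb R^m$, where $m=O(N^2d\log(ed))=e^{O(\Lambda)}$ by (2). Define $g(z)=\Pi y_z$. For each net point, $P(\beta\cdot z)$ is uniformly within $\delta$ of a linear combination of $g_1,\dots,g_m$.

Suppose $\theta,\theta'\in\Theta_B$ agree on these constraints. By (9), their losses differ by at most $6\delta$ on the net. Both losses are $\sqrt d$-Lipschitz, so they differ by at most $8\delta$ on $\mathbb B$. Now (3) gives $\|\beta(\theta)-\beta(\theta')\|\le\varepsilon$. ∎

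### A.5 Proof of Proposition 4

*Part 1.* A gradient of $L_\theta$ consists of $d$ population means, and $\nabla^2L_\theta\preceq(d/4)I$. Gradient descent from $0$ with step $4/d$ stays in $\{L_\theta\le\log2\}$. By Lemma 1, each step multiplies the excess loss by at most $1-4\mu/d$.

The squared gradient norm is at most $d/2$ times the excess loss. After $O(d\log d)$ steps we therefore reach a point of $\mathbb B$ where the gradient has norm at most $\mu\varepsilon/2$. Every population consistent with the answers has the same gradient there. By strong convexity, its minimizer is within $\varepsilon/2$ of that point.

*Part 2.* Apply Steps 1–5 of Section A.3 with $a=1/2$, $B=d$ and $\varepsilon=1/4$. Write $c'$ for the constant in (8), and set $c=c'/2$. For every $v$, the minimizers for $\theta_{1,v}$ and $\theta_{2,v}$ are at least $2\log2-1/4>1$ apart.

Any output is at distance at least $1/2$ from one of these minimizers. The ball of radius $1/2$ about that minimizer lies in $\mathbb B$. By Lemma 1 and convexity, the output has excess loss at least $\mu/8$ for that population. Take $\delta=\mu/9$.

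Condition on the algorithm's randomness, which fixes its queries, and draw $v$ uniformly. By (8), Markov's inequality and a union bound, the probability that some query's two means differ by more than $e^{-c\sqrt d}$ is at most $8e^{-c'\sqrt d/2}=o(1)$.

Let the oracle return the mean under $\theta_{1,v}$ whenever that answer is within the tolerance, and the true mean otherwise. With probability $1-o(1)$, the algorithm gives the same output for both populations. Its two success probabilities, averaged over $v$, therefore sum to at most $1+o(1)<4/3$. ∎
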